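# Pole slipping and the limits of global frequency regulation with linear internal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal-model controller of Trip, Bürger and De Persis locally restores the frequency of a lossless grid, and optimally dispatches its mean demand, when the demand contains a sinusoid of known frequency $\mu$. We study how far this result can be made global. For constant voltages, every linear time-invariant controller that solves the local problem with exponential stability admits an explicit out-of-step solution. On a radial network it occurs when a line carries the fraction $\mu\tau$ of its capacity, where $\tau$ is the mean redispatch delay. On such networks the original controller asymptotically attains the resulting bound as $\mu$ and its oscillator gains tend to zero. For flux-decay voltages and oscillator gains above an explicit level, its margin of global convergence is $O(\mu)$ on every network, and of exact order $\mu$ under a condition on the unloaded equilibria. For two identical areas with such gains we find the limiting constant, beyond which pole slipping is exponentially stable.

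## 1. Introduction

Secondary control must return the grid frequency to its nominal value and should share the demand at least cost. Trip, Bürger and De Persis [1] treat both tasks for demands made of a constant and sinusoids of known frequencies. Each area runs an averaging integrator, which performs the dispatch, and an oscillator, which compensates the periodic demand. Convergence is proved near the desired steady state.

It is natural to ask whether the same controller, or a better one, works from every initial state. Unstable equilibria are no obstacle, since they too have nominal frequency and optimal generation. We identify a different obstacle. When two areas slip poles at the relative frequency $\mu$, the power on the line between them is a sinusoid of frequency $\mu$. The oscillators take it for demand and supply it, which cancels the synchronizing action of the line.

*Literature review.* The design in [1] builds on [2]. Later work established local exponential convergence for constant demand [3] and local regulation for nonlinear exosystems [4]. Decentralized integral control converges globally but does not dispatch optimally [5, Theorem 2]. Sufficient conditions for global synchronization under droop control are given in [6]. To our knowledge, the transfers for which optimal dispatch and a sinusoidal internal model together converge globally have not been determined.

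The closest results concern a single pendulum or Josephson junction. The threshold for rotation at weak damping is classical [7, 8], and Theorem 4 uses the same energy balance. Rotations locked to an LC shunt are known in physics [9], and rotations locked to an external sinusoid are studied in [10]. In Section 4 we adapt the Bakaev–Guzh device of adding a periodic term to an energy function (see [11]).

*Main contribution.* We bound the power transfers for which all solutions converge.

(i) For constant voltages we give a limit that holds on every network and for every linear time-invariant controller solving the local problem with exponential stability. The controller may be centralized, non-passive and of any finite order (Theorem 1).

(ii) On radial networks with constant voltages, the controller of [1] attains this limit as $\mu$ and its oscillator gains tend to zero (Theorem 2).

(iii) For flux-decay voltages and sufficiently large oscillator gains, the margin of that controller is $O(\mu)$. The order is exact if no connected set of unloaded equilibria winds around the torus of angles (Theorem 3).

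(iv) For two identical areas with such gains we compute the limiting threshold. Above it, an open set of solutions slips poles forever (Theorem 4).

Section 2 gives the model and Section 3 the general limit. Section 4 develops a convergence criterion, which Section 5 applies to radial networks. Section 6 treats time-varying voltages. Section 7 evaluates the limit on the example of [1], and Section 8 concludes.

## 2. System model

Consider a connected network with $n\ge2$ areas, $m$ lines and incidence matrix $D$. With $\eta=D^T\delta$, the model of [1] is
$$
\dot\delta=\omega,\qquad M\dot\omega=u-P^l-A\omega-D\Gamma(V)\sin\eta,\qquad T\dot V=\bar E_{fd}-E(\eta)V. \tag{1}
$$
The matrices $M,A,T$ are positive diagonal, and $\bar E_{fd}$ is a constant positive vector. For line $k=\{i,j\}$ with susceptance $B_{ij}>0$, the diagonal matrix $\Gamma(V)$ has the entry $\gamma_k=B_{ij}V_iV_j$, and $E_{ij}=-B_{ij}\cos\eta_k$. The other off-diagonal entries of $E$ vanish, and $E_{ii}=F_i>\sum_jB_{ij}$. Hence $E(\eta)$ is uniformly positive definite. As in [1], solutions are considered without sign constraints on $V$. Put
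$$
W(\delta,V)=\tfrac12V^TE(\eta)V-\bar E_{fd}^TV,\qquad V_*(\delta)=E(\eta)^{-1}\bar E_{fd},\qquad W_*(\delta)=W(\delta,V_*(\delta)).
$$
Then $\nabla_\delta W=D\Gamma(V)\sin\eta$ and $T\dot V=-\nabla_VW$. In the case of *constant voltages* we fix $\gamma_k>0$, drop $V$ from all formulas, and set $W=W_*=-\sum_k\gamma_k\cos\eta_k$.

The demand is $P^l=P_0+\mathrm{Re}(P_1e^{i\mu t})$, with $P_0\in\mathbb R^n$ and $P_1\in\mathbb C^n$ unknown. The generation cost is $\frac12u^TQu$, with $Q$ positive diagonal. The target input of [1] and the resulting *transfer* are
$$
\bar u=\frac{Q^{-1}\mathbf 1\mathbf 1^TP_0}{\mathbf 1^TQ^{-1}\mathbf 1}+\mathrm{Re}(P_1e^{i\mu t}),\qquad p=\bar u-P^l .
$$
The transfer is constant and can be any vector in $\mathbf 1^\perp$. We write $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. A closed loop is *globally convergent* if all its solutions satisfy $\omega\to0$ and $u-\bar u\to0$.

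For one modelled frequency, the controllers of [1, Theorem 3 and Corollary 2] take the form
$$
\dot\theta=-L_{\rm com}\theta-Q^{-1}\omega,\qquad \dot w=\mu\zeta-K\omega,\qquad \dot\zeta=-\mu w,\qquad u=Q^{-1}\theta+w. \tag{2}
$$
Here $L_{\rm com}$ is the weighted Laplacian of a connected undirected graph. The positive diagonal matrix $K$ contains the oscillator gains. In [1, Theorem 3] it equals $\|R_2\|^2Q^{-2}$.

From now on $\theta,w,\zeta$ denote deviations from the trajectory of (2) that generates $\bar u$ with $\omega=0$. Their differential equations are unchanged, $u-\bar u=Q^{-1}\theta+w$, and
$$
M\dot\omega=p+Q^{-1}\theta+w-A\omega-\nabla_\delta W. \tag{3}
$$
The closed loop is thus autonomous. Its solutions exist for all $t\ge0$, because $V$ is bounded and the remaining equations are linear with a bounded input. The function
$$
Z=\tfrac12\omega^TM\omega+W+\tfrac12|\theta|^2+\tfrac12w^TK^{-1}w+\tfrac12\zeta^TK^{-1}\zeta
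$$
is bounded below, is proper when angles are taken modulo $2\pi$, and satisfies
$$
\dot Z=p^T\omega-\mathcal D,\qquad \mathcal D=\omega^TA\omega+\dot V^TT\dot V+\theta^TL_{\rm com}\theta. \tag{4}
$$

**Lemma 1.** *If $Z$ is bounded above along a solution and $\int_0^\infty\mathcal D\,dt<\infty$, then $\omega\to0$ and $u-\bar u\to0$.*

*Proof.* The solution is precompact, so $\mathcal D$ vanishes on its limit set by Barbalat's lemma. On a solution with $\mathcal D\equiv0$ we have $\omega=0$, while $V$ and $\theta=\vartheta\mathbf 1$ are constant. By (3), $w$ is constant, and then (2) gives $w=\zeta=0$. Multiplying (3) by $\mathbf 1^T$ gives $\vartheta=0$. ∎

The feasibility and Hessian assumptions of [1] hold at $p=0$ with $\eta=0$. By the implicit function theorem they hold for all small $p$. The local results of [1] therefore apply at the small transfers considered below.

## 3. Out-of-step solutions under linear control

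In this section the voltages are constant and $L=D\Gamma D^T$. Consider any finite-dimensional controller
$$
\dot x=A_cx+B_c\omega,\qquad u=C_cx+D_c\omega .
$$
It may depend on $\mu$ and on all network data. We call it *admissible* if it solves the local problem in the following sense:

- At zero demand, the closed loop in the variables $(\Pi\delta,\omega,x)$ has a Hurwitz linearization at the origin.
- For all small demands, solutions starting near the origin satisfy $\omega\to0$ and $u-\bar u\to0$.

### 3.1. Effective damping and redispatch delay

A Hurwitz matrix is invertible. Hence for each $\nu\in\mathbb R^n$ there is exactly one triple $(\delta_\nu,\hat\nu,x_\nu)$ with $\delta_\nu\perp\mathbf 1$ and
$$
\Pi\hat\nu=\Pi\nu,\qquad -L\delta_\nu-A\hat\nu+C_cx_\nu+D_c\hat\nu=0,\qquad A_cx_\nu+B_c\hat\nu=0. \tag{5}
$$
Define the *effective damping* $\Lambda$ by $\Lambda\nu=-L\delta_\nu$.

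**Lemma 2.** *Every admissible controller has properties (a) and (b).*

*(a) For every demand, some solution of $\dot{\bar x}=A_c\bar x$ satisfies $C_c\bar x=\bar u$.*

*(b) If the linearized loop is at rest and the constant demand $-p\perp\mathbf 1$ is switched on, then $\int_0^\infty(p-L\delta)\,dt=\Lambda L^\dagger p$.*

*(c) Controller (2) is admissible, and its effective damping is $\Lambda=N^T\Lambda_0N$, where*
$$
\Lambda_0=A+Q^{-1}L_{\rm com}^\dagger Q^{-1},\qquad N=I-\frac{\mathbf 1\mathbf 1^TQ^{-1}}{\mathbf 1^TQ^{-1}\mathbf 1}.
$$

*Proof.* (a) By exponential stability, a small demand has a small periodic response. Along it $\omega\equiv0$ and $u\equiv\bar u$, so its $x$-component is the required solution. Scaling gives all demands.

(b) The deviation from the final state $(L^\dagger p,0,0)$ starts at $(-L^\dagger p,0,0)$ and decays exponentially. Its integral therefore solves (5) with $\nu=L^\dagger p$.

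(c) The quadratic part of $Z$ is positive definite. The argument of Lemma 1, applied to the linearization, shows that $\mathcal D\equiv0$ forces $\omega=\theta=w=\zeta=0$ and $L\delta=0$. So the linearization is Hurwitz. For small $p$ the equilibrium with $\omega=\theta=w=\zeta=0$ persists and remains exponentially stable, which gives admissibility.

The last equation of (5) gives $w=0$, $\mathbf 1^TQ^{-1}\hat\nu=0$ and $\theta=-L_{\rm com}^\dagger Q^{-1}\hat\nu+c\mathbf 1$ for some $c$. Thus $\hat\nu=N\nu$ and $\Lambda\nu=\Lambda_0N\nu-cQ^{-1}\mathbf 1$. The condition $\Lambda\nu\perp\mathbf 1$ determines $c$ and yields the formula. ∎

Suppose that removing line $k=\{i,j\}$ separates a set of areas $\mathcal U\ni i$ from the rest. Apply (b) to the unit transfer from $i$ to $j$, for which $L^\dagger p=\Pi\mathbf 1_{\mathcal U}/\gamma_k$. The flow $\mathbf 1_{\mathcal U}^TL\delta$ on the line then goes from $0$ to $1$ with the *mean redispatch delay*
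$$
\tau_k:=\int_0^\infty(1-\mathbf 1_{\mathcal U}^TL\delta)\,dt=\frac{\mathbf 1_{\mathcal U}^T\Lambda\mathbf 1_{\mathcal U}}{\gamma_k}. \tag{6}
$$

### 3.2. A limit for all admissible controllers

The set of *slip patterns* is
$$
\mathcal S=\{z\in\mathbb Z^n:\ D^Tz\in\{-1,0,1\}^m,\ D^Tz\ne0\}.
$$
It is finite modulo $\mathbb Z\mathbf 1$ and contains $\mathbf 1_{\mathcal U}$ for every nonempty proper set of areas $\mathcal U$.

**Theorem 1.** *Consider (1) with constant voltages and an admissible controller. Let $z\in\mathcal S$ and $\delta^0\in\mathbb R^n$. Let $h_0$ be the contribution to $D\Gamma\sin(D^T\delta^0)$ of the lines $\{i,j\}$ with $z_i=z_j$. For every demand with transfer*
$$
p=\mu\Lambda z+h_0,
$$
*the closed loop has a solution with $\omega_i-\omega_j\equiv\mu(z_i-z_j)$. In particular, it is not globally convergent at $p=\mu\Lambda z$.*

*Proof.* Take $\hat z$ and $x_z$ from (5), and set $\delta=\delta^0+\mu t\hat z$ and $\omega=\mu\hat z$. Each line angle is either constant or rotates at the rate $\pm\mu$. Hence
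$$
D\Gamma\sin\eta=h_0+\mathrm{Re}(h_1e^{i\mu t})
$$
for some $h_1\in\mathbb C^n$. Let $\bar x$ be given by Lemma 2(a) for the demand with coefficients $(P_0,P_1+h_1)$. By (5), $x=\bar x+\mu x_z$ solves the controller equation, with output
$$
u=\bar u+\mathrm{Re}(h_1e^{i\mu t})+A\omega-\mu\Lambda z .
$$
The right-hand side of the swing equation in (1) is then $p-\mu\Lambda z-h_0=0$, as required. The last claim is the case $\delta^0=0$. ∎

Suppose that $\Lambda$ is symmetric and positive definite on $\mathbf 1^\perp$, as it is for (2). Put
$$
\|p\|_*=(p^T\Lambda^\dagger p)^{1/2},\qquad \lambda_*=\min_{z\in\mathcal S}(z^T\Lambda z)^{1/2}.
$$
The *margin* $\rho$ is the supremum of those $r\ge0$ for which the loop is globally convergent whenever $\|p\|_*<r$.

**Corollary 1.** *Let the voltages be constant and the controller admissible.*

*(a) If line $k$ is a bridge, global convergence fails at a transfer that assigns the flow $\mu\tau_k\gamma_k$ to this line. For two areas, global convergence at all feasible transfers therefore requires $|\tau_1|\ge1/\mu$.*

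*(b) If $\Lambda$ is symmetric and positive definite on $\mathbf 1^\perp$, then $\rho\le\mu\lambda_*$.*

*Proof.* For (a), take $z=\mathbf 1_{\mathcal U}$ and use (6). For (b), take a minimizing $z$ and note that $\|\mu\Lambda z\|_*=\mu\lambda_*$. ∎

**Remark 1.** For controller (2), $\Lambda$ does not depend on the inertias, the oscillator gains or the line capacities. Strengthening the lines therefore does not relax the bound. Neither does adding oscillators at other frequencies, since the proof of Lemma 2(c) then gives the same $\Lambda$. We do not claim that the solutions in Theorem 1 are stable.

## 4. A criterion for global convergence

From here on we consider controller (2). In this section either voltage model is allowed. We use the slow time $s=\mu t$, denote $d/ds$ by a prime, and write $p=\mu\hat p$.

Near an equilibrium, the supply $p^T\omega$ in (4) is linear in $\omega$ while the dissipation is quadratic. We first remove this difficulty. Let
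$$
\mathcal C=\{\delta\perp\mathbf 1:\nabla W_*(\delta)=0\}
$$
be the set of unloaded equilibria. A *staircase* is a smooth map $\Psi(\delta)=\Pi\delta+\chi(\Pi\delta)$ which is constant near each point of $\mathcal C$, and for which $\chi$ is periodic with respect to the lattice $2\pi\Pi\mathbb Z^n$.

**Assumption 1.** Every connected component of $\mathcal C$ is bounded.

Under this assumption a staircase exists. Indeed, $\mathcal C$ is a real analytic set and hence locally connected. Its components are therefore compact, finite in number modulo the lattice, and have disjoint neighborhoods. In each component choose a point $c$ and a cutoff $\beta_c$ that equals one near the component and is supported in its neighborhood. Make these choices compatibly with lattice translations, and put $\chi(y)=-\sum_c\beta_c(y)(y-c)$. If $\mathcal C$ is discrete, $\sup|\chi|$ can be made arbitrarily small.

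Fix a diagonal $K_0\ge0$ and a length $\ell>0$. A *slow motion* is a function $\delta\in H^1([0,\ell];\mathbb R^n)$ for which there are continuous functions $w$ and $\vartheta$ such that, in the sense of distributions,
$$
\nabla W_*(\delta)=w+\vartheta Q^{-1}\mathbf 1,\qquad n\vartheta'=-\mathbf 1^TQ^{-1}\delta',\qquad (w+K_0\delta)''+w=0. \tag{7}
$$
If $\delta$ is constant, then so are $\vartheta$ and $w$. Hence $w=0$, and summing the first equation gives $\vartheta=0$. Thus a constant slow motion has $\Pi\delta\in\mathcal C$. Define
$$
[\Psi]=\Psi(\delta(\ell))-\Psi(\delta(0)),\qquad J(\delta)=\int_0^\ell\Big(\delta'^T\Lambda_0\delta'+\big|T^{1/2}(V_*(\delta))'\big|^2\Big)ds .
$$

**Lemma 3.** *Let $\Psi$ be a staircase and let $\mathcal B\subset\mathbf 1^\perp$ be compact. Suppose that $\hat p^T[\Psi]<J(\delta)$ for every $\hat p\in\mathcal B$ and every nonconstant slow motion. Then there is $\varepsilon>0$ such that (1), (2) is globally convergent whenever $0<\mu<\varepsilon$, $K>0$, $\|K-K_0\|<\varepsilon$ and $p\in\mu\mathcal B$.*

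*Proof.* We claim that, for some $\varepsilon\in(0,1)$ and all such parameters, every solution satisfies
$$
\hat p^T[\Psi]\le(1-\varepsilon)\mathcal I,\qquad \mathcal I=\int_0^\ell\mu^{-2}\mathcal D\,ds. \tag{8}
$$
Suppose not. Then there are solutions violating (8) with $\varepsilon_j\to0$, $\mu_j\to0$, $K_j\to K_0$ and $\hat p_j\to\hat p\in\mathcal B$. We may assume that $\delta_j(0)\in[0,2\pi)^n$, and we pass to subsequences as needed.

*Step 1: compactness.* Since $\Psi$ is Lipschitz, $\hat p_j^T[\Psi]\le C\sqrt{\mathcal I_j}$. So $\mathcal I_j$ is bounded. Write $\theta_j=\vartheta_j\mathbf 1+\mu_j\sigma_j$ with $\sigma_j\perp\mathbf 1$. Then
$$
\mathcal I_j=\int_0^\ell\big(\delta_j'^TA\delta_j'+V_j'^TTV_j'+\sigma_j^TL_{\rm com}\sigma_j\big)ds,\qquad E(\eta_j)V_j=\bar E_{fd}-\mu_jTV_j' .
$$
Thus $\delta_j\to\delta$ and $V_j\to V_*(\delta)$, uniformly and weakly in $H^1$, and $\sigma_j\to\sigma$ weakly in $L^2$. The equation for $\theta_j$ splits into
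$$
n\vartheta_j'=-\mathbf 1^TQ^{-1}\delta_j',\qquad \mu_j\sigma_j'=-L_{\rm com}\sigma_j-\Pi Q^{-1}\delta_j' .
$$
In the limit, $\sigma=-L_{\rm com}^\dagger Q^{-1}\delta'$. Weak lower semicontinuity gives $J(\delta)\le\liminf\mathcal I_j$.

*Step 2: the limit is a slow motion.* By (2), $(w_j+K_j\delta_j)''+w_j=0$. Therefore, for some constants $a_j,b_j\in\mathbb R^n$ and $c_j\in\mathbb R$,
$$
w_j=a_j\cos s+b_j\sin s-K_j\delta_j+K_j\int_0^s\sin(s-r)\delta_j(r)\,dr,\qquad \vartheta_j=c_j-\tfrac1n\mathbf 1^TQ^{-1}\delta_j .
$$
Equation (3) reads
$$
w_j+\vartheta_jQ^{-1}\mathbf 1=\nabla_\delta W(\delta_j,V_j)+\mu_j\big(\mu_jM\delta_j''+A\delta_j'-\hat p_j-Q^{-1}\sigma_j\big).
$$
The right-hand side tends to $\nabla W_*(\delta)$ in distributions. Hence $a_j\cos s+b_j\sin s+c_jQ^{-1}\mathbf 1$ converges in distributions. Since $\cos s$, $\sin s$ and $1$ are linearly independent, $a_j,b_j,c_j$ converge. So $w_j$ and $\vartheta_j$ converge uniformly, and their limits satisfy (7).

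*Step 3: conclusion.* If $\delta$ is nonconstant, passing to the limit gives $\hat p^T[\Psi]\ge J(\delta)$, contrary to the hypothesis. If $\delta$ is constant, then $\Pi\delta\in\mathcal C$. In that case $[\Psi]=0$ along $\delta_j$ for large $j$, and (8) is not violated. This proves the claim.

Finally, put $\tilde Z=Z+p^T\chi(\Pi\delta)$. By (4) and (8), on every slow-time interval of length $\ell$ the function $\tilde Z$ changes by
$$
\mu\big(\hat p^T[\Psi]-\mathcal I\big)\le-\varepsilon\mu\mathcal I .
$$
Since $\tilde Z$ is bounded below and $\tilde Z-Z$ is bounded, the hypotheses of Lemma 1 hold. ∎

## 5. Sharpness on radial networks

Define the open polytope
$$
\mathcal P=\{\hat p\perp\mathbf 1:\ \hat p^Tz<z^T\Lambda z\ \text{ for all } z\in\mathcal S\}.
$$
The inequality indexed by $z$ becomes an equality at $\hat p=\Lambda z$, where Theorem 1 provides an out-of-step solution.

**Theorem 2.** *Let the network be a tree with constant voltages. For every compact $\mathcal B\subset\mathcal P$ there is $\varepsilon>0$ such that (1), (2) is globally convergent whenever $0<\mu<\varepsilon$, $0<K<\varepsilon I$ and $p\in\mu\mathcal B$. Consequently,*
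$$
\lim_{(\mu,K)\to0}\rho/\mu=\lambda_* .
$$

*Proof.* We apply Lemma 3 with $K_0=0$ and $\ell=2\pi$. Choose $\lambda\in(0,1)$ with $\hat p^Tz\le\lambda z^T\Lambda z$ on $\mathcal B\times\mathcal S$. On a tree $D$ has full column rank, so $\mathcal C$ is given by $\sin\eta=0$ and is discrete. Choose a staircase with
$$
2\max_{\mathcal B}|\hat p|\,\sup|\chi|<(1-\lambda)\pi\min_iA_i. \tag{9}
$$

Let $\delta$ be a nonconstant slow motion. By (7), $w$ is a linear combination of $\cos s$ and $\sin s$. Summing the first equation of (7) shows that the same holds for $\vartheta$. It then holds for $\mathbf 1^TQ^{-1}\delta'$ and for $D\Gamma\sin\eta$. Therefore
$$
\sin\eta_k(s)=r_k\sin(s+\varphi_k),\qquad 0\le r_k\le1 .
$$
If $r_k<1$, then $\cos\eta_k$ has constant sign, and differentiation gives $\eta_k'(s+\pi)=-\eta_k'(s)$. If $r_k=1$, then $|\cos\eta_k|=|\cos(s+\varphi_k)|$, and differentiation gives $\eta_k'=\pm1$ almost everywhere.

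Now average the velocities half a period apart:
$$
\nu(s)=\tfrac12\big(\delta'(s)+\delta'(s+\pi)\big),\qquad 0\le s\le\pi .
$$
For almost every $s$ we have $D^T\nu\in\{-1,0,1\}^m$ and $\mathbf 1^TQ^{-1}\nu=0$. Thus either $\nu=0$, or $\nu=Nz$ for some $z\in\mathcal S$. In both cases $\hat p^T\nu\le\lambda\nu^T\Lambda_0\nu$. By convexity of the quadratic form,
$$
\hat p^T\big(\delta(2\pi)-\delta(0)\big)=2\int_0^\pi\hat p^T\nu\,ds\le2\lambda\int_0^\pi\nu^T\Lambda_0\nu\,ds\le\lambda J(\delta). \tag{10}
$$

If all $r_k<1$, then $\nu\equiv0$, so $\delta(2\pi)=\delta(0)$ and $\hat p^T[\Psi]=0<J(\delta)$. Otherwise some line has $|\eta_k'|=1$ almost everywhere. Then $|\delta'|^2\ge\frac12$ and $J(\delta)\ge\pi\min_iA_i$, so (9) and (10) give $\hat p^T[\Psi]<J(\delta)$. Lemma 3 proves the first statement.

By the Cauchy–Schwarz inequality, $\mathcal P$ contains the ball $\|\hat p\|_*<\lambda_*$. Hence $\liminf\rho/\mu\ge\lambda_*$. Corollary 1(b) gives the reverse inequality. ∎

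In this regime, no admissible controller with the same effective damping improves the margin of (2) to leading order. For two areas, $\mu\mathcal P$ is exactly the set of line loadings below $\mu\tau_1$.

## 6. Global regulation in the presence of time-varying voltages

With flux-decay voltages, the power on a slipping line contains higher harmonics, and the solution of Theorem 1 is no longer exact. We construct slipping solutions under the following condition, which holds for all sufficiently large gains.

**Assumption 2.** The matrix $K+\nabla^2W_*(\delta)$ is positive definite for all $\delta$.

We use Fenichel's theorem [12] in the following form. Consider a smooth system $\dot X=\mu\mathcal F(X,Y,\mu)$, $\dot Y=\mathcal G(X,Y,\mu)$. Suppose that $\mathcal G(X,Y_0(X),0)=0$ for a smooth $Y_0$, and that $\partial_Y\mathcal G$ is Hurwitz at these points. Fix $r\ge1$ and a compact set of values of $X$. For small $|\mu|$ there is a locally invariant graph $Y=Y_\mu(X)$ over this set, jointly $C^r$ in $(X,\mu)$, which is exponentially attracting in the transverse directions.

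### 6.1. General networks

**Theorem 3.** *Consider (1), (2) with flux-decay voltages on any connected network, and fix all parameters except $\mu$.*

*(a) Under Assumption 1 there is $c>0$ such that $\rho\ge c\mu$ for all small $\mu$.*

*(b) Under Assumption 2 there is $C>0$ such that $\rho\le C\mu$ for all small $\mu$.*

*Proof.* (a) Fix a staircase, and take $K_0=K$ and $\ell=1$. There is $J_0>0$ such that every slow motion with $J<J_0$ has $[\Psi]=0$. Indeed, up to translations and subsequences, slow motions with $J\to0$ converge uniformly to a constant. By the argument in Step 2 of Lemma 3 this constant is a slow motion, so $\Psi$ is constant near it.

If $J\ge J_0$, then $|\hat p^T[\Psi]|\le C_1|\hat p|\sqrt J<J$ whenever $C_1|\hat p|<\sqrt{J_0}$. Here $C_1$ depends only on $A$ and $\Psi$. Lemma 3 therefore applies to a small ball $\mathcal B$.

(b) *Reduction.* We temporarily allow any $p\in\mathbb R^n$ in (3). This is harmless, because replacing $(p,\theta)$ by $(p-cQ^{-1}\mathbf 1,\theta+c\mathbf 1)$ maps solutions to solutions. A suitable $c$ turns $p$ into $N^Tp\perp\mathbf 1$.

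The quantity $\mathbf 1^T\theta+\mathbf 1^TQ^{-1}\delta$ is conserved, and we work on its zero level. Put
$$
R=\tfrac1nQ^{-1}\mathbf 1\mathbf 1^TQ^{-1},\qquad \phi=\delta+K^{-1}w,\qquad v=K^{-1}\zeta .
$$
Then
$$
\dot\phi=\mu v,\qquad \dot v=\mu(\delta-\phi),\qquad M\dot\omega=p+Q^{-1}\Pi\theta-R\delta-K(\delta-\phi)-A\omega-\nabla_\delta W .
$$
The slow variables are $(\phi,v,p)$ and the fast ones are $(\delta-\phi,\omega,V,\Pi\theta)$. Since $RN=0$, we may take $\phi$ modulo $2\pi N\mathbb Z^n$.

At $\mu=0$ the fast equilibrium has $\omega=\Pi\theta=0$ and $V=V_*(\delta)$, where $\delta=\Delta(\phi,p)$ solves
$$
\nabla W_*(\delta)+R\delta+K(\delta-\phi)=p .
$$
By Assumption 2 and periodicity, the left-hand side is the gradient of a uniformly convex function of $\delta$. So $\Delta$ is well defined and smooth.

Along the fast system, $Z-p^T\delta$ has derivative $-\mathcal D$. Its Hessian at the equilibrium is positive definite, because the $V$-block is $E(\eta)$ and the Schur complement in $\delta$ is $K+R+\nabla^2W_*$. A solution of the linearized fast system without dissipation has $\omega=\dot V=\Pi\theta=0$. It then lies in the kernel of this Hessian and is zero. Hence the fast Jacobian is Hurwitz.

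Fenichel's theorem gives, over any fixed compact set, the reduced equation
$$
\phi''=g(\phi,\phi',p,\mu),\qquad g(\phi,v,p,0)=\Delta(\phi,p)-\phi, \tag{11}
$$
with $g$ of class $C^2$. Write $H=R+\nabla^2W_*(\Delta)$. At $\mu=0$,
$$
\partial_\phi g=-(K+H)^{-1}H,\qquad \partial_pg=(K+H)^{-1}.
$$

*A rotating solution.* Choose $k_0>0$, $h$ and $\Omega>0$ such that $K+H\ge k_0I$ and $\|H\|\le h<k_0\Omega^2$ everywhere. Fix $z\in\mathcal S$. We seek a solution $\phi=\Omega sNz+y(s)$ of (11), where $y$ has period $2\pi/\Omega$ and zero mean. Such functions satisfy $\|y\|_2\le\Omega^{-2}\|y''\|_2$.

At $(p,\mu)=(0,0)$ the function $g$ is odd in $\phi$, because $W_*$ is even. Its Lipschitz constant is at most $h/k_0<\Omega^2$. The contraction principle on odd periodic $L^2$ functions therefore gives a solution $y_0$, which is smooth. Take the compact set above to contain a neighborhood of this orbit.

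We linearize (11) at $y_0$ with respect to $(y,p)$, using the $C^2$ norm for $y$ and the $C^0$ norm for the equation. The resulting operator is a compact perturbation of the isomorphism $(\tilde y,\tilde p)\mapsto\tilde y''-\tilde p$. An element of its kernel satisfies
$$
(K+H)\tilde y''+H\tilde y=\tilde p .
$$
Multiplying by $\tilde y''$ and integrating over a period gives $k_0\|\tilde y''\|_2^2\le h\Omega^{-2}\|\tilde y''\|_2^2$. Hence $\tilde y=0$ and $\tilde p=0$, and the operator is invertible.

For small $\mu$, the implicit function theorem now provides a solution with $p=O(\mu)$. Along it, $\omega$ has the nonzero mean $\mu\Omega Nz$. ∎

**Remark 2.** The collapse of the margin needs both communication and oscillators.

If $L_{\rm com}=0$, then $Z+p^TQ\theta$ is proper, bounded below and has derivative $-\mathcal D$. So $\omega\to0$ for every $p$, as in [5], although the dispatch need not be optimal.

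If instead the oscillators are removed and the demand is constant, then under Assumption 1 the margin is a positive number in which $\mu$ plays no role. To see this, use intervals of unit length in $t$. If $p_j\to0$ and $\int\mathcal D_j\,dt\to0$, then up to translations and subsequences $\delta_j$ tends to a constant $\delta$. Equation (3) gives $\vartheta_jQ^{-1}\mathbf 1\to\nabla W_*(\delta)$ in distributions, and summing the entries shows that $\Pi\delta\in\mathcal C$. As in part (a), it follows that $p^T[\Psi]\le\frac12\int\mathcal D\,dt$ for all small $p$. The end of the proof of Lemma 3 then applies.

### 6.2. The exact threshold for two areas

Consider two areas joined by a line of susceptance $B$ and a communication link of weight $\alpha$. They have the same scalar parameters $M,A,T,F,\bar E_{fd}$, the same cost coefficient $q$ and the gain $K=2\kappa I$. Only their demands differ. Write $\eta=\delta_1-\delta_2$ and $p=\mu\hat p\,(1,-1)^T$, with $\hat p$ now scalar.

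Both entries of $V_*$ equal $U(\eta)=\bar E_{fd}/(F-B\cos\eta)$, and $W_*=-\bar E_{fd}U$. With a subscript $\eta$ denoting differentiation, define
$$
f=(W_*)_\eta=BU^2\sin\eta,\qquad G=\tfrac12f^2+\kappa W_*,\qquad a=\frac A2+\frac1{4\alpha q^2}+2TU_\eta^2 .
$$
Assumption 2 reads $\kappa+f_\eta>0$. Then $G_\eta=f(\kappa+f_\eta)$ has the sign of $\sin\eta$, so $G$ is least at $0$ and greatest at $\pi$. Put
$$
b_e(\eta)=\frac{\sqrt{2(e-G(\eta))}}{\kappa+f_\eta(\eta)},\qquad \Phi(e)=\frac1{2\pi}\int_{-\pi}^{\pi}a\,b_e\,d\eta\quad(e\ge G(\pi)),\qquad c_*=\Phi(G(\pi)).
$$

**Theorem 4.** *Consider (1), (2) for two identical areas with flux-decay voltages, under Assumption 2. Fix all parameters except $\mu$.*

*(a) Let $0<c<c_*$. For all small $\mu$, the loop is globally convergent whenever $|\hat p|\le c$.*

*(b) Let $|\hat p|>c_*$. For all small $\mu$, the loop has an orbitally exponentially stable solution which is periodic modulo $2\pi$ and on which $\eta$ changes by $\pm2\pi$ per period.*

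*Proof.* Subtracting the two components in (7), with $K_0=K$, gives
$$
(f(\eta)+\kappa\eta)''+f(\eta)=0. \tag{12}
$$
Since $\eta\mapsto f+\kappa\eta$ is a diffeomorphism, solutions are smooth. They conserve
$$
e=\tfrac12(\kappa+f_\eta)^2\eta'^2+G(\eta),
$$
so that $|\eta'|=b_e(\eta)$. Moreover $J(\delta)\ge\int_0^\ell a\eta'^2ds$.

(a) Cut off $a\,b_{G(\pi)}$ in a sufficiently small neighborhood of $\pi\mathbb Z$ and normalize it. This gives a smooth $2\pi$-periodic function $\beta\ge0$ of mean one, which vanishes near $\pi\mathbb Z$ and satisfies $c\beta<a\,b_{G(\pi)}$ on its support. Let $\psi(\eta)=\int_0^\eta\beta$. Then $\Psi=\frac12\psi(\eta)(1,-1)^T$ is a staircase. By Lemma 3, it suffices to find $\ell$ such that $c\,|[\psi]|<J$ for every nonconstant slow motion. This is immediate if $\eta$ is constant.

Let $e_0>G(0)$ be the minimum of $G$ on $\operatorname{supp}\beta$. Choose $e_1<G(\pi)$ so close to $G(\pi)$ that $G<e_1$ and $c\beta<a\,b_{e_1}$ on $\operatorname{supp}\beta$. There are three cases.

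- If $e<e_0$, then $\eta$ avoids $\operatorname{supp}\beta$ and $[\psi]=0$.
- If $e>e_1$, then $c\beta(\eta)|\eta'|\le a\eta'^2$, with strict inequality wherever $\eta'\ne0$. Integration gives the claim.
- If $e_0\le e\le e_1$, then $\eta$ oscillates within one well of $G$, so $|[\psi]|\le2\pi$. These orbits form a compact family of nonconstant periodic orbits. Their periods are at most some $\ell_1$, and the integral of $a\eta'^2$ over a period is at least some $d>0$. Thus $J\ge d(\ell/\ell_1-1)>2\pi c$ for large $\ell$.

(b) By symmetry we may take $\hat p>c_*$. The sums over the two areas of $\omega,\theta,w,\zeta$ obey an autonomous linear system. It is Hurwitz by the argument of Lemma 1. Also
$$
T\tfrac d{dt}(V_1-V_2)=-(F+B\cos\eta)(V_1-V_2),\qquad F>B .
$$
It is therefore enough to find an exponentially stable orbit in the invariant set where these five quantities vanish.

On this set, the reduction in the proof of Theorem 3(b) gives an attracting $C^4$ slow manifold. Its coordinates are
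$$
\phi=\eta+\frac{w_1-w_2}{2\kappa}\pmod{2\pi},\qquad v=\frac{\zeta_1-\zeta_2}{2\kappa}.
$$
At $\mu=0$ we have $\kappa\phi=f+\kappa\eta$. The slow flow is then (12), and $\kappa Z=\frac12\kappa^2v^2+G=e$.

On the manifold, $\omega$, $\theta$ and $\nabla_VW$ vanish at $\mu=0$. Hence $\omega/\mu$ and $\mathcal D/\mu^2$ extend to $C^3$ functions of $(\phi,v,\mu)$. The identities
$$
\omega/\mu=\delta',\qquad \dot V/\mu=V',\qquad L_{\rm com}\theta/\mu=-Q^{-1}\delta'-\theta'
$$
show that $\mathcal D/\mu^2=a\eta'^2$ at $\mu=0$. By (4),
$$
Z'=\mu\big(\hat p\,\eta'-\mathcal D/\mu^2\big). \tag{13}
$$

The function $\Phi$ increases continuously from $c_*$ to infinity, with $d\Phi/de>0$ for $e>G(\pi)$. Let $e^*>G(\pi)$ solve $\Phi(e^*)=\hat p$. Near the rotating orbit of (12) with energy $e^*$ and $v>0$, use $e=\kappa Z$ as a coordinate on the section $\phi=0$. Integrating (13) over one turn gives the return map
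$$
e\mapsto e+2\pi\kappa\mu\big(\hat p-\Phi(e)\big)+O(\mu^2),
$$
with the remainder estimated in $C^1$. For small $\mu>0$ this map has a fixed point near $e^*$, with multiplier
$$
1-2\pi\kappa\mu\,\frac{d\Phi}{de}(e^*)+o(\mu)\in(0,1).
$$
Since the slow manifold is exponentially attracting, the corresponding orbit is orbitally exponentially stable. ∎

**Remark 3.** On this attractor $\omega=O(\mu)$, so the measured frequencies are almost nominal. Yet, up to $O(\mu)$, the line flow and the generation error sweep the whole interval $[-\max f,\max f]$. The voltages swing between $\bar E_{fd}/(F+B)$ and $\bar E_{fd}/(F-B)$, again up to $O(\mu)$. This occurs at arbitrarily small transfers, for any inertia and any damping.

## 7. Case study

We evaluate Theorem 1 on the four-area network of [1, Section 7], with the voltages held at one per unit. The data are
$$
A=\mathrm{diag}(1.60,1.22,1.38,1.42),\qquad Q=\mathrm{diag}(1,0.75,1.5,0.5),
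$$
and we give unit weights to the communication links $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{3,4\}$.

For $z=(0,0,0,1)^T$ we have $Nz=\frac15(-2,-2,-2,3)^T$. The two terms of $\Lambda_0$ contribute $1.183$ and $1.031$, so $z^T\Lambda z\approx2.214$. With the demand period of 30 seconds used in [1], area 4 can slip poles indefinitely while scheduled to export $0.464$ per unit. This is about $1.2\%$ of the capacity $37.6$ of its two lines. For a modelled period of one hour the export is $0.0039$ per unit. Neither value depends on the oscillator gains.

## 8. Conclusions and future work

The local convergence results of [1] for periodic demand do not extend to all initial states. With the other controller parameters fixed, the margin of global convergence vanishes at least linearly with the modelled frequency. We proved this for constant voltages and all oscillator gains, and for flux-decay voltages and large gains. For two areas with constant voltages, an admissible linear controller can escape the limit only if its mean redispatch delay is at least $1/\mu$ in magnitude.

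Three questions remain open here. We have no upper bound on the margin for flux-decay voltages with small oscillator gains. We have not determined the sharp constant on meshed networks. Finally, Theorem 1 does not cover nonlinear controllers, for example those that limit the rate of redispatch.
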